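# A bounded number of questions per expert approximates the full-information posterior under monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many questions must each expert answer before a decision maker can form almost the belief she would hold if she knew everything the experts know? This paper studies truthful Bayesian experts who share an arbitrary prior on an unknown probability. Their private signals are finite-valued and conditionally i.i.d., with monotone likelihood ratios. The decision maker knows neither the prior nor the signal distributions. In a single simultaneous survey, each expert reports beliefs about the probability and about the share of the population that overshoots her own prediction. The Overshoot Profile algorithm turns these reports into a distribution within expected Kolmogorov distance $\varepsilon$ of the full-information posterior. The number of questions per expert is polynomial in $1/\varepsilon$ and depends on neither the crowd size nor the information structure. For surveys that ask about the probability through its mean, quantiles and distribution function, order $1/\varepsilon$ questions are necessary. If monotone likelihood ratios are weakened to stochastic dominance, such surveys need a number of questions exponential in the crowd size.

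**Keywords**— Wisdom of Crowds, Judgment Aggregation, Meta-predictions, Shared Information

## 1 Introduction

A decision maker (DM) who consults several experts would like to reach the belief of a Bayesian who sees all their information and knows how it was generated. We call this belief the *full-information posterior*. Predictions alone do not reveal it, because the DM cannot tell how much of each prediction is shared information (Prelec et al., 2017; Arieli et al., 2018). The leading remedy is to ask for meta-predictions, which are beliefs about what others will say.

For a continuous unknown quantity, the standard theory assumes that posterior means are linear in the signals. This covers pivoting (Palley and Soll, 2019), knowledge weighting (Palley and Satopää, 2023) and the Surprising Overshoot (SO) algorithm of Peker (2023). The SO algorithm is distinctive in working with ranks. It counts the meta-predictions that overshoot the average prediction and selects the corresponding quantile of the predictions. Its guarantee concerns a point estimate in an infinite crowd, and it still relies on linearity.

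This paper shows that overshoot rates can deliver approximately the whole posterior in a finite crowd, with no parametric model. We assume truthful reports and finite-valued, conditionally i.i.d. signals with monotone likelihood ratios. There are four results.

1. For every $\varepsilon$, a survey with $O(\varepsilon^{-64})$ questions per expert recovers the posterior within expected Kolmogorov distance $\varepsilon$. The same number of questions works for every crowd size, prior and signal distribution in the class (Theorem 1).
2. Fix a structure in the class whose highest and lowest signals have positive probability in almost every state. Then nine numbers per expert make the error tend to zero as the crowd grows (Theorem 2).
3. Consider surveys that ask about the state through its mean, quantiles and distribution function, with unlimited questions about other experts. A uniform guarantee requires order $1/\varepsilon$ questions per expert at every crowd size (Theorem 3).
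4. If signals are only stochastically increasing in the state, such surveys need exponentially many questions in the crowd size to achieve an error below $1/8$ (Theorem 4).

Theorem 1 asks for much more than consistency. The posterior narrows as the number of experts $N$ grows, and the DM must find its location and shape on that narrower scale. It may sit on a set to which each expert assigns probability of order $1/N$, and no expert knows where that set is. Moreover, errors in individual likelihoods accumulate when $N$ of them are multiplied. One might therefore expect the questionnaire to grow with the crowd. Theorem 4 shows that it must do so under a weaker monotonicity assumption.

The closest nonparametric results concern finitely many states. Chen et al. (2026) recover the state in a large population from beliefs and expectations of the average belief, and give a regression version for finite samples. Each report has one coordinate per state. Libgober (2023) identifies the information structure from the beliefs of a continuum population, generically when there are at least as many signals as states. For a binary state, Kong (2024) bounds the regret with two experts and shows that it vanishes with many conditionally i.i.d. experts. Exact aggregation in finite crowds is available for known conjugate families (Frongillo et al., 2015). It is also available when the target is a sum of independent signals, using beliefs of order up to $N$ (Frongillo et al., 2025). Theorem 1 allows a continuum of states and uses beliefs of order at most two.

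Two other lines of work inform the argument. Under monotone likelihood ratios and further conditions, the price in a large common-value auction converges to the value (Pesendorfer and Swinkels, 1997). Such a price reflects a single order statistic; see Di Tillio et al. (2026) on the information in order statistics. The idea that a sparse set of order statistics is nearly sufficient goes back at least to Weiss (1974). We prove the version we need as an auxiliary lemma. Using those order statistics still requires the model, and our main task is to do without it.

Section 2 sets out the framework. Section 3 constructs the algorithm and states its guarantees. Section 4 gives the lower bounds. Section 5 discusses the scope of the results, and Section 6 concludes. The proofs are in Appendix A, and Appendix B allows several types of expert.

## 2 The Framework

An event $Y\in\{0,1\}$ has unknown probability $\theta\in[0,1]$. There are $N\ge2$ experts. Their common belief after all shared information is an arbitrary Borel probability measure $\pi$.

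Given $\theta=a$, the private signals $t_1,\dots,t_N\in\{1,\dots,m\}$ are independent of each other and of $Y$. Each has distribution $f(\cdot\mid a)$, and every signal has positive unconditional probability. The signals have *monotone likelihood ratios*:

$$
f(t'\mid b)\,f(t\mid a)\ \ge\ f(t'\mid a)\,f(t\mid b)\qquad\text{for } t\le t',\ a\le b. \tag{1}
$$

We call $(\pi,f)$ a *monotone structure*. The experts know it. The DM knows none of $\pi$, $f$ and $m$. Coin flips with any prior on the bias are an example.

Expert $i$'s prediction is $x_i=E[\theta\mid t_i]$. By (1), posteriors are ordered by stochastic dominance (Milgrom, 1981). Signals with equal predictions therefore have equal posteriors and can be merged. So we take $x_i$ to be strictly increasing in $t_i$. Reports are assumed to be truthful.

The full-information posterior is $\Pi=\Pr(\theta\in\cdot\mid t_1,\dots,t_N)$. The DM outputs a distribution $\hat\Pi$. Her error is the Kolmogorov distance

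$$
d(\hat\Pi,\Pi)=\sup_{v\in[0,1]}\big|\hat\Pi[0,v]-\Pi[0,v]\big|.
$$

We use the same formula for finite measures, and write $\mathrm{TV}$ for total variation distance. Expectations are over the state, the signals and the DM's randomization.

The usual elicitation cannot succeed throughout this class. Let a binary signal be high with probability $v$, where $v$ is uniform on $[0,1]$. Consider the two monotone structures

$$
\theta_\pm=\tfrac14+\tfrac v2\pm\tfrac13\big(v^2-v+\tfrac16\big).
$$

The quadratic is orthogonal to $1$ and $v$, so the two predictions are $5/12$ and $7/12$ in both. Predictions and expectations of the average prediction thus have the same joint law in the two structures. Yet $\theta_+\ne\theta_-$ almost surely, so no estimator based on these reports is consistent in both.

## 3 The Overshoot Profile algorithm

### 3.1 Overshoot rates as likelihoods

The SO algorithm measures overshoots of the average prediction. We measure overshoots of each expert's own prediction. Define

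$$
p_i^{>}(a)=\sum_{t>t_i}f(t\mid a),\qquad p_i^{\ge}(a)=\sum_{t\ge t_i}f(t\mid a).
$$

These are the population shares that strictly and weakly overshoot $x_i$ in state $a$. Their difference is expert $i$'s likelihood $f_i(a)=f(t_i\mid a)$.

To break ties, the DM gives each expert an independent uniform lottery number $\xi_i\in(0,1)$. The extended signal $s_i=t_i+\xi_i$ has density $f(s\mid a)=f(\lfloor s\rfloor\mid a)$, which also satisfies (1). Expert $i$'s *overshoot profile* is

$$
Z_i(a)=(N+1)\int_{s_i}^{m+1}f(s\mid a)\,ds=(N+1)\big[\xi_i\,p_i^>(a)+(1-\xi_i)\,p_i^\ge(a)\big].
$$

The first lemma records standard consequences of (1).

**Lemma 1 (Monotone profiles).** *The functions $p_i^>$, $p_i^\ge$ and $Z_i$ are nondecreasing. If $a\le b$ and $Z_i(a),Z_i(b)\in(0,N+1)$, then*

$$
\frac{N+1-Z_i(b)}{N+1-Z_i(a)}\,f_i(a)\ \le\ f_i(b)\ \le\ \frac{Z_i(b)}{Z_i(a)}\,f_i(a). \tag{2}
$$

### 3.2 Belief elicitation

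**Definition 1 (Query).** *A query to expert $i$ specifies a closed interval $J\subset(0,N+1)$, called its band.*

1. *The expert reports her probability $\tau^-$ that $Z_i(\theta)<\min J$ and her probability $\tau^+$ that $Z_i(\theta)\le\max J$. If they are equal, the query is void.*
2. *Otherwise the DM draws two independent uniform levels from $(\tau^-,\tau^+)$. At each level, the expert reports her quantiles of $\theta$, $p_i^>(\theta)$ and $p_i^\ge(\theta)$.*

A query thus asks for at most eight numbers. Each describes the expert's current belief about a single quantity. The two triples are the *first* and *second readings*. They are useful because quantiles commute with monotone maps.

**Lemma 2 (Readings).** *Almost surely, a reading equals $(b,p_i^>(b),p_i^\ge(b))$ for a state $b$. It therefore reveals $f_i(b)$ and $Z_i(b)$. Given $s_i$, the law of $b$ is expert $i$'s posterior conditioned on $Z_i(\theta)\in J$.*

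We identify a reading with its state $b$.

### 3.3 Anchor ranks

The algorithm concentrates on a fixed set of ranks. Let $K=\lfloor\log_2((N+1)/3)\rfloor$. Choose a positive integer $D$ and an integer $k_0\in[0,K]$. For each *scale* $k\in\{k_0,\dots,K\}$, put

$$
\lambda_k=D(k+1)^2,\qquad \sigma_k=2^{k/2}.
$$

For $k<K$, the segments of scale $k$ are $[2^k,2^{k+1}]$ and its mirror image under $r\mapsto N+1-r$. The segment of scale $K$ is $[2^K,N+1-2^K]$. A segment of scale $k$ has length between $\sigma_k^2$ and $4\sigma_k^2$.

Cut each segment at integers into $\lambda_k$ *gaps* whose lengths differ by at most one. If it is shorter than $\lambda_k$, cut it into unit gaps. The endpoints of these gaps form the set $R$ of *anchors*. Add two *end gaps* $[0,2^{k_0}]$ and $[N+1-2^{k_0},N+1]$, both of scale $k_0$. An anchor takes the larger scale of its two adjacent gaps.

We write $\lambda,\sigma$ for the values at the scale of the gap or anchor under discussion. A gap $[r,r']$ has $n=r'-r-1$ interior ranks. By construction,

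$$
n+1\ge\frac{\sigma^2}{2\lambda}\ \text{ for every gap},\qquad n\le\frac{4\sigma^2}{\lambda}\ \text{ except for the end gaps}. \tag{3}
$$

Scale $k$ has at most $2\lambda_k$ anchors and $2\lambda_k+2$ gaps, so

$$
\sum_{\text{anchors}}\lambda^{-2}+\sum_{\text{gaps}}\lambda^{-2}=O(1/D). \tag{4}
$$

Throughout, $O(\cdot)$ hides only absolute constants.

After the survey, relabel the experts so that $s_1>\dots>s_N$. The DM can do this from the predictions and lottery numbers. Then $Z_i(a)$ is nondecreasing in both $i$ and $a$. Set $Z_0\equiv0$ and $Z_{N+1}\equiv N+1$.

Let $\Pi_R$ be the posterior given $(s_r)_{r\in R}$. Its density with respect to $\pi$ is proportional to

$$
L(a)=\prod_{r\in R}f_r(a)\prod_{\text{gaps }[r,r']}h_n\big(Z_{r'}(a)-Z_r(a)\big),\qquad h_n(y)=y^ne^{-y}. \tag{5}
$$

This is the usual density of order statistics, since the exponential factors multiply to a constant. We include them because they make each $h_n$ nearly flat around its typical argument.

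**Lemma 3 (Anchors lose little).** *If $k_0=0$, then $E\,\mathrm{TV}(\Pi,\Pi_R)\le4D^{-1/2}$.*

### 3.4 The Overshoot Profile estimator

Each anchor $r$ has a band and a window width,

$$
J_r=[r-\lambda\sigma,\ r+\lambda\sigma]\cap[\lambda^{-2},\ N+1-\lambda^{-2}],\qquad w=\lfloor\sigma\lambda^{-8}\rfloor .
$$

Its *left*, *middle* and *right windows* are the ranks in $[r-w,r]$, $[r,r+w]$ and $[r+w,r+2w]$. When $w=0$, each consists of $r$ alone.

**Definition 2 (The Overshoot Profile algorithm).** *The Overshoot Profile (OP) algorithm with parameters $(D,k_0,q)$ has four steps.*

1. *Each expert reports $x_i$ and answers $q$ queries. For each query, the DM independently draws a target $r\in R$ with probability proportional to $\lambda^{-2}$ and uses the band $J_r$.*

2. *Rank the experts. For a state $a$ and an anchor $r$, use the first readings $b$ of queries with target $r$ to define*
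$$
\begin{aligned}
\underline Z_r(a)&=\max\{Z_i(b): b\le a \text{ is read by an expert } i \text{ in the left window}\},\\
\overline Z_r(a)&=\min\{Z_i(b): b\ge a \text{ is read by an expert } i \text{ in the right window}\}.
\end{aligned}
$$
*Call $a$ covered if these sets are nonempty for every anchor. For $r\in\{0,N+1\}$, both bounds equal $r$.*

3. *Set $\underline L(a)=0$ if $a$ is not covered. Otherwise obtain $\underline L(a)$ from (5) by the following replacements.*
   - *Replace each gap factor by the minimum of $h_n(y)$ over $y\ge0$ with $\underline Z_{r'}(a)-\overline Z_r(a)\le y\le\overline Z_{r'}(a)-\underline Z_r(a)$.*
   - *If $w\ge1$, replace $f_r(a)$ by $1$.*
   - *If $w=0$, replace $f_r(a)$ by $f_r(b)\underline Z_r(a)/\overline Z_r(a)$. Here $b$ is expert $r$'s smallest first reading with target $r$ that is at least $a$.*

4. *Call a query active if it is not void and its expert lies in the middle window of its target. For each active query, with expert $i$ and readings $b,b'$, place weight $\underline L(b')f_i(b)/f_i(b')$ on $b'$. Normalize the weights to obtain $\hat\Pi$. If the total weight is zero, output any fixed distribution.*

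No question depends on another expert's answers, so the survey is simultaneous. The first readings bound the likelihood from below. The second readings integrate this bound against the unknown prior.

**Lemma 4 (Reconstruction).** *There is an absolute constant $D_0$ with the following property. If $D\ge D_0$ and $q\sigma_k\ge4\lambda_k^{32}$ for all $k_0\le k\le K$, then*

$$
E\,d(\hat\Pi,\Pi)=O\big(D^{-1/2}+E\,\mathrm{TV}(\Pi,\Pi_R)\big).
$$

Since $\sigma_k$ grows exponentially and $\lambda_k$ only polynomially, one value of $q$ serves all scales. This gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$, there are integers $D$ and $q\le C\varepsilon^{-64}$ with the following property. For every $N\ge2$ and every monotone structure, the OP algorithm with parameters $(D,0,q)$ satisfies*

$$
E\,d(\hat\Pi,\Pi)\le\varepsilon .
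$$

For a fixed structure and a growing crowd, a prediction and a single query can be enough.

**Theorem 2.** *Fix a monotone structure in which $f(1\mid\theta)f(m\mid\theta)>0$ almost surely. The OP algorithm with $q=1$, $D=K$ and $k_0=\lfloor K/2\rfloor$ satisfies $E\,d(\hat\Pi,\Pi)\to0$ as $N\to\infty$.*

### 3.5 What the guarantee provides

Write $d=d(\hat\Pi,\Pi)$. The mean of $\hat\Pi$ is within $d$ of $\Pr(Y=1\mid t_1,\dots,t_N)$. A median of $\hat\Pi$ has $\Pi$-mass at least $1/2-d$ weakly on each side, however narrow $\Pi$ is. Every interval has masses under $\hat\Pi$ and $\Pi$ that differ by at most $2d$. Under Theorem 1, an interval of $\hat\Pi$-mass at least $1-\alpha$ therefore contains $\theta$ with probability at least $1-\alpha-2\varepsilon$. The DM thus learns how much confidence the crowd deserves, without past data.

## 4 How many questions are necessary?

**Definition 3 ($Q$-survey).** *In a $Q$-survey, each question to an expert depends only on her earlier answers and the DM's random seed. The DM may learn the expert's signal and prediction, and anything about the joint law of signals, predictions and their population shares. In addition, she may ask each expert at most $Q$ questions about $\theta$. Each requests a posterior quantile or a probability $\Pr(\theta\le v\mid t_i)$. The output is any function of the answers and the seed.*

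The OP algorithm is a $2q$-survey. The next result shows that a larger crowd cannot replace the polynomial dependence on $1/\varepsilon$.

**Theorem 3.** *For all $N\ge2$ and $Q\ge1$, every $Q$-survey has $E\,d(\hat\Pi,\Pi)\ge1/(208Q)$ on some monotone structure.*

Call a structure *stochastically monotone* if it satisfies Section 2 with (1) replaced by two weaker conditions. First, $\Pr(t_i>t\mid\theta=a)$ is nondecreasing in $a$ for every $t$. Second, predictions are strictly increasing in signals. Overshoot rates remain monotone in such a structure, and Lemma 2 still holds.

**Theorem 4.** *For all sufficiently large $N$, every $Q$-survey with $Q\le e^{N/200}$ has $E\,d(\hat\Pi,\Pi)\ge1/8$ on some stochastically monotone structure.*

## 5 When and why is the OP algorithm effective?

The algorithm divides the work by rank. An expert at distance $r$ from the nearer end of the ranking has an overshoot profile that fluctuates on the scale $\sqrt r$. Neighbors much closer than $\sqrt r$ ranks can therefore answer in her place, and (2) shows that her own likelihood is almost constant on the relevant states. Near the ends, experts have no substitutes. But the number of such ranks is bounded in terms of $D$, so everyone can be asked about each of them. Theorem 4 shows that monotone overshoot rates alone do not permit this saving.

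There are three main limitations. First, the exponent and constant in Theorem 1 are large and have not been optimized. Theorems 1 and 3 show that the optimal length of a $Q$-survey is polynomial in $1/\varepsilon$, uniformly in $N$. They do not determine the exponent or supply a questionnaire ready for field use. Second, the analysis assumes exact Bayesian reports.

Third, the meta-predictions concern population shares, which a finite sample does not reveal. If $\theta$ is eventually observed, truthful reporting can still be supported as an equilibrium. Every answer is determined by the expert's joint belief about $\theta$ and one peer's prediction. The DM can occasionally request that belief and score it with a bounded strictly proper rule, paying the minimum if it contradicts the answers. When only $Y$ is observed, we offer no payment scheme, whereas the SO algorithm has one.

## 6 Conclusion

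Overshoot rates were introduced to correct the average prediction in a linear model. When they are measured at each expert's own prediction, they also reveal likelihoods. For truthful experts with finite-valued, conditionally i.i.d. signals and monotone likelihood ratios, this suffices to approximate the full-information posterior in a single survey. The burden on each expert depends only on the accuracy that the DM wants.

## Appendices

## A Proofs

### A.1 Lemma 1

Sum (1) over $t\le u<t'$. With $F_a=\Pr(t_i\le u\mid\theta=a)$, this gives $(1-F_b)F_a\ge(1-F_a)F_b$. Hence $F_b\le F_a$, which proves monotonicity.

For the upper bound in (2), integrate $f(s\mid b)f(s_i\mid a)\ge f(s\mid a)f(s_i\mid b)$ over $s>s_i$. For the lower bound, integrate the reverse inequality over $s<s_i$. The argument applies to any value in place of $s_i$. ∎

### A.2 Lemma 2

Let $F^{-1}$ be the quantile function of the expert's posterior, and let $\varphi$ be nondecreasing. Then $\varphi\circ F^{-1}$ is nondecreasing and maps the uniform law to the law of $\varphi(\theta)$. It therefore agrees almost everywhere with the quantile function of $\varphi(\theta)$. Apply this to $p_i^>$ and $p_i^\ge$.

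The levels $\tau$ with $Z_i(F^{-1}(\tau))\in J$ form an interval with endpoints $\tau^-$ and $\tau^+$. This gives the law of $b$. ∎

### A.3 Lemma 3

Let $S=(s_r)_{r\in R}$. Let $P_a$ be the law of the other order statistics given $S$ and $\theta=a$. Under $P_a$, the gaps are independent. Each contains $n$ ordered independent draws from $f(\cdot\mid a)$, restricted to the interval between its anchors. The end gaps contain no draws, since $k_0=0$.

Given $S$, draw $\theta'$ from $\Pi_R$ independently of everything else. Then $(\theta',S)$ has the law of $(\theta,S)$. The two expressions for conditional mutual information, followed by convexity of relative entropy, give

$$
E\,\mathrm{KL}(\Pi\,\|\,\Pi_R)=E\,\mathrm{KL}\Big(P_\theta\,\Big\|\int P_a\,\Pi_R(da)\Big)\le E\,\mathrm{KL}(P_\theta\,\|\,P_{\theta'}).
$$

Almost surely, both states have overshoot rates strictly between $0$ and $1$ throughout $[s_N,s_1]$. By (2), their densities vanish at the same points there. On the common support, which includes the anchors, $\Lambda(s)=\log[f(s\mid\theta')/f(s\mid\theta)]$ is monotone.

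Let $\Delta$ be the absolute change in $\Lambda$ across a gap. One draw in that gap contributes $\log Ee^{\Lambda}-E\Lambda$ to the relative entropy, where the expectations are under its law given $\theta$ and $S$. By Hoeffding's lemma, this is at most $\Delta^2/8$.

The gaps of scale $k$, other than end gaps, lie between the anchors $u=2^k$ and $v=N+1-2^k$. By monotonicity and (2), their values of $\Delta$ sum to at most

$$
\Omega_k=\Big|\log\frac{Z_u(\theta')}{Z_u(\theta)}\Big|+\Big|\log\frac{N+1-Z_v(\theta')}{N+1-Z_v(\theta)}\Big|.
$$

Each numerator and denominator is distributed as $N+1$ times the $u$-th smallest of $N$ uniform variables. Its logarithm has variance $\sum_{j=u}^Nj^{-2}\le2/u$. Hence $E\Omega_k^2\le32/\sigma_k^2$. By (3),

$$
E\,\mathrm{KL}(\Pi\,\|\,\Pi_R)\le\frac18\sum_k\frac{4\sigma_k^2}{\lambda_k}\cdot\frac{32}{\sigma_k^2}\le\frac{27}{D}.
$$

Pinsker's and Jensen's inequalities complete the proof. ∎

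### A.4 Lemma 4

We take $D_0$ large enough for the numerical inequalities below. In particular, by (4), each anchor is drawn as a target with probability at least $\lambda^{-2}$.

At each scale put $\eta=\sigma\lambda^{-6}$. Call $\min(i,N+1-i)$ the *depth* of rank $i$. An anchor has depth in $[\sigma^2,3\sigma^2]$, so the ranks in its windows have depth in $[\sigma^2/2,4\sigma^2]$.

Let $B_{i,r}=\{a:Z_i(a)\in J_r\}$. By Lemma 2, a reading of expert $i$ with target $r$ has law $\nu_{i,r}$ proportional to $f_i\mathbb 1_{B_{i,r}}\pi$.

**Step 1. Deterministic bounds.** Let $\rho$ be the distance from $J_r$ to $\{0,N+1\}$. Always $\rho\ge\lambda^{-2}$, and $\rho\ge\sigma^2/2$ if $\sigma\ge2\lambda$. Treating $\sigma<2\lambda$ and $\sigma\ge2\lambda$ separately gives

$$
\eta/\rho\le2\lambda^{-3}. \tag{6}
$$

By (2), $f_i(b)\le(1+2\lambda\sigma/\rho)f_i(a)$ for all $a,b\in B_{i,r}$. If $\sigma\ge2\lambda$, the factor is at most $1+4\lambda/\sigma$. If $\sigma<2\lambda$, it is at most $1+4\lambda^4$, and in this case $k=O(\log D)$. Since $w\ge1$ implies $\sigma\ge\lambda^8$, we obtain for $a,b\in B_{i,r}$ that

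$$
f_i(b)\le D^5f_i(a)\ \text{ always},\qquad f_i(b)\le(1+\lambda^{-2})f_i(a)\ \text{ if } w\ge1. \tag{7}
$$

Suppose $a$ is covered and $i$ lies in the middle window of $r$. Monotonicity in rank and state gives $\underline Z_r(a)\le Z_i(a)\le\overline Z_r(a)$. Both bounds lie in $J_r$, so

$$
a\in B_{i,r}. \tag{8}
$$

Taking $i=r$ shows that each gap factor of $\underline L(a)$ is at most the corresponding factor of $L(a)$. For an anchor with $w=0$, the same follows from (2), because $Z_r(b)=\overline Z_r(a)$.

Let $\kappa$ be the product of $\inf_{B_{r,r}}f_r$ over anchors with $w\ge1$, taking an empty infimum to be zero. Then $\kappa\underline L\le L$ everywhere. Define

$$
g=\frac{L}{\int L\,d\pi},\qquad \underline g=\frac{\kappa\underline L}{\int L\,d\pi}.
$$

Thus $g$ is the density of $\Pi_R$, and $\underline g\le g$.

**Step 2. A likely event.** Abbreviate $Z_i(\theta)$ to $Z_i$. The variables $Z_i/(N+1)$ are uniform order statistics. So $Z_i$ has mean $i$ and variance at most its depth, and $Z_j-Z_i$ has the law of $Z_{j-i}$ for $j>i$. Also $\Pr(Z_i\le yi)\le y$, by Markov's inequality for the number of uniform variables below $yi/(N+1)$.

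For expert $i$ and anchor $r$, define

$$
\begin{aligned}
I^+_{i,r}&=\{a\in B_{i,r}:a\ge\theta,\ Z_i(a)\le Z_i+\eta\},\\
I^-_{i,r}&=\{a\in B_{i,r}:a\le\theta,\ Z_i(a)\ge Z_i-\eta\}.
\end{aligned}
$$

Call $i$ *useful* for $r$ if $\nu_{i,r}$ is defined and gives both sets mass greater than $\lambda^{-10}$. Let $\mathcal E$ be the event that the following hold for every gap $[r,r']$ and every anchor $r$.

- (a) With $\ell=r'-r$ and $V=Z_{r'}-Z_r$, we have $|V-\ell|\le\lambda\sqrt\ell$ and $V\ge\ell\lambda^{-2}$.
- (b) $Z_{r-w}$ and $Z_{r+2w}$ lie in $J_r$ and differ by at most $\eta$.
- (c) In each window of $r$, useful experts together receive at least $\lambda^{22}$ queries with target $r$.
- (d) Among queries with target $r$, some expert $i$ in the left window has a first reading in $I^-_{i,r}$, and some expert $i$ in the right window has a first reading in $I^+_{i,r}$.

The facts above, with Chebyshev's and Markov's inequalities, show that each instance of (a) and (b) fails with probability $O(\lambda^{-2})$. For the last part of (b), note that $3w/\eta\le3\lambda^{-2}$.

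For (c), first consider an expert before ranking, with extended signal $s$ and profile $Z$. Split $J_r$ into at most $3\lambda^7$ intervals of length at most $\eta$. Let $H$ be the preimage of one of them under $Z$, and let $\nu$ be the law of her readings. The set

$$
\{a\in H:\nu(H\cap[a,1])\le\lambda^{-10}\}
$$

has $\nu$-mass at most $\lambda^{-10}$, and the same holds with $[0,a]$ in place of $[a,1]$. Given $s$ and $Z(\theta)\in J_r$, the state has law $\nu$. Since $Z(\theta)$ is uniform on $(0,N+1)$,

$$
\Pr\big(Z(\theta)\in J_r\text{ and she is not useful}\big)\le6\lambda^{-3}\cdot\frac{2\lambda\sigma}{N+1}.
$$

For the expert of rank $i$, the law of $(\theta,s_i)$ has density

$$
N\binom{N-1}{i-1}u^{i-1}(1-u)^{N-i},\qquad u=\frac{Z(\theta)}{N+1},
$$

with respect to the law of $(\theta,s)$. By Stirling's formula, this is $O(N/\sigma)$ for ranks in the windows. Each such rank therefore has probability $O(\lambda^{-2})$ of satisfying $Z_i\in J_r$ without being useful. By Markov's inequality, outside an event of probability $O(\lambda^{-2})$, condition (b) holds and at least half of each window is useful.

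Condition on the state and the extended signals, and suppose this is so. The number of queries counted in (c) is binomial, with mean at least

$$
q(w+1)\lambda^{-2}/2\ \ge\ q\sigma\lambda^{-10}/2\ \ge\ 2\lambda^{22}.
$$

By Chebyshev's inequality, (c) fails with probability $O(\lambda^{-22})$. Given (c), condition (d) fails with probability at most $2(1-\lambda^{-10})^{\lambda^{22}}\le2e^{-\lambda^{12}}$. Summing with (4) gives

$$
\Pr(\mathcal E^c)=O(1/D). \tag{9}
$$

**Step 3. The lower bound is accurate at the true state.** Work on $\mathcal E$. For a gap, suppose $|y-V|\le\lambda^{-5}\sqrt\ell$. By (a), $y\ge\ell\lambda^{-2}/2$ and $|n-y|\le2\lambda\sqrt\ell$. Since $(\log h_n)'(y)=(n-y)/y$,

$$
|\log h_n(y)-\log h_n(V)|\le4\lambda^{-2}. \tag{10}
$$

The anchors at the ends of a gap of scale $k$ have scale $k$ or $k+1$, and $\eta_{k+1}\le\sqrt2\,\eta_k$. If each anchor value moves by at most twice its own $\eta$, then $V$ moves by at most $6\eta_k$. By (3), this is at most $\lambda^{-5}\sqrt\ell$. So (10) applies to every such movement.

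By (b) and (d), $\theta$ is covered, and both $\underline Z_r(\theta)$ and $\overline Z_r(\theta)$ are within $2\eta$ of $Z_r$. We compare $\kappa\underline L(\theta)$ with $L(\theta)$ factor by factor. For a gap, the ratio is at least $e^{-4\lambda^{-2}}$ by (10). For an anchor with $w=0$, it is at least $(1-4\eta/\rho)^2$ by (2). For an anchor with $w\ge1$, it is at least $(1+\lambda^{-2})^{-1}$ by (7). Hence, by (4) and (6),

$$
\underline g(\theta)\ge\big(1-O(1/D)\big)\,g(\theta)\qquad\text{on }\mathcal E. \tag{11}
$$

**Step 4. Readings are dense enough near the true state.** For an active query with expert $i$, target $r$ and first reading $b$, put

$$
\gamma=\frac{f_i(b)}{\int_{B_{i,r}}f_i\,d\pi}.
$$

Let $\Gamma$ be the sum of $\gamma$ over active queries. By (7), the density of $\nu_{i,r}$ with respect to $\pi$ is at most $D^5\gamma$.

On $\mathcal E$, the sets

$$
I_r=\{a\in B_{r,r}:a\ge\theta,\ Z_r(a)\le Z_r+2\eta\},\qquad r\in R,
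$$

are intervals with smallest element $\theta$, so they are nested. Let $I=I_{r^*}$ be the smallest. For $a\in I$, (10) applies to every gap, and (2) gives $f_r(a)\ge(1-2\eta/\rho)f_r(\theta)$ for every anchor. Therefore $g\ge g(\theta)/2$ on $I$, and $g(\theta)\pi(I)\le2$.

Let $i$ be useful for $r^*$ and lie in its middle window. For $a\in I^+_{i,r^*}$, condition (b) gives

$$
Z_{r^*}\le Z_{r^*}(a)\le Z_i(a)\le Z_{r^*}+2\eta.
$$

Both $Z_{r^*}$ and $Z_i(a)$ lie in $J_{r^*}$, so $a\in I$. Each of her queries with target $r^*$ thus satisfies $\lambda^{-10}\le D^5\gamma\,\pi(I)$. Summing over the queries in (c) gives $\Gamma\pi(I)\ge\lambda^{12}D^{-5}\ge D^7$. Consequently,

$$
g(\theta)\le\Gamma D^{-6}\qquad\text{on }\mathcal E. \tag{12}
$$

**Step 5. Integration.** We use a truncation argument of the kind applied to importance sampling by Chatterjee and Diaconis (2018). Let $\mathcal F$ be generated by the signals, lottery numbers, targets and first readings. Define the $\mathcal F$-measurable objects

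$$
g^*=\underline g\,\mathbb 1\{g\le\Gamma D^{-6}\},\qquad \delta=\int(g-g^*)\,d\pi=\int\Big(1-\frac{g^*}{g}\Big)d\Pi_R,
$$

with $0/0=0$. The last integrand lies in $[0,1]$, and $\theta$ has law $\Pi$ given $\mathcal F$. By (9), (11) and (12),

$$
E\delta\le E\Big[1-\frac{g^*(\theta)}{g(\theta)}\Big]+E\,\mathrm{TV}(\Pi,\Pi_R)\le O(1/D)+E\,\mathrm{TV}(\Pi,\Pi_R). \tag{13}
$$

Let $\hat\mu$ place mass $\Gamma^{-1}\underline g(b')f_i(b)/f_i(b')$ on the second reading $b'$ of each active query. Define $\mu^*$ in the same way with $g^*$ in place of $\underline g$. If $\Gamma=0$, then $g^*=0$ and we set both measures to zero.

Given $\mathcal F$, the second readings are independent. For an active query, $f_i$ is positive on $B_{i,r}$ by (7), and $\underline g$ vanishes outside $B_{i,r}$ by (8). The query therefore contributes $(\gamma/\Gamma)g^*\pi$ to the conditional mean of $\mu^*$. Hence $E[\mu^*\mid\mathcal F]=g^*\pi$. Likewise, the nonnegative measure $\hat\mu-\mu^*$ has conditional expected mass at most $\delta$.

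Each query contributes a mass $W\le1/D$ to $\mu^*$, by (7), and $E[\sum W\mid\mathcal F]\le1$. Attach an independent random sign to each query. The symmetrization inequality, followed by Doob's $L^2$ inequality with the readings sorted, gives

$$
E\,d(\mu^*,g^*\pi)\le2E\sup_v\Big|\sum\pm W\,\mathbb 1\{b'\le v\}\Big|\le4\Big(E\sum W^2\Big)^{1/2}\le4D^{-1/2}.
$$

By the triangle inequality,

$$
E\,d(\hat\mu,\Pi)\le4D^{-1/2}+2E\delta+E\,\mathrm{TV}(\Pi,\Pi_R).
$$

If $\hat\mu\neq0$, then $\hat\Pi$ is its normalization, and $d(\hat\Pi,\hat\mu)=|1-\hat\mu[0,1]|\le d(\hat\mu,\Pi)$. If $\hat\mu=0$, then $d(\hat\mu,\Pi)=1$. In both cases $d(\hat\Pi,\Pi)\le2d(\hat\mu,\Pi)$. Together with (13), this proves the lemma. ∎

### A.5 Theorems 1 and 2

For Theorem 1, take $k_0=0$, $D\ge D_0$ and

$$
q=\Big\lceil4D^{32}\max_{k\ge0}\,(k+1)^{64}2^{-k/2}\Big\rceil .
$$

Lemmas 3 and 4 give an expected error of $O(D^{-1/2})$ for every $N$. Take $D=\lceil C_1\varepsilon^{-2}\rceil$ with $C_1$ a sufficiently large absolute constant.

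For Theorem 2, we have $\sigma_k\ge2^{(K-1)/4}$ and $\lambda_k\le(K+1)^3$ at every scale. So Lemma 4 applies with $q=1$ once $N$ is large.

Let $R_0\supseteq R$ be the anchors for the same $D$ and $k_0=0$. Suppose the first anchor in $R$ has signal $m$ and the last has signal $1$. The additional anchors then also have these signals, and the conditional law of their lottery numbers does not depend on $\theta$. Thus $\Pi_R=\Pi_{R_0}$ on this event.

Since $2^{k_0}=o(N)$, the event has probability tending to one, by the law of large numbers given $\theta$. Lemma 3 now gives $E\,\mathrm{TV}(\Pi,\Pi_R)\le4K^{-1/2}+o(1)$, and Lemma 4 completes the proof. ∎

### A.6 Theorems 3 and 4

**A common construction.** Divide $[0,1]$ into $M$ equal cells, and choose a cell $c$ uniformly. Let

$$
\theta=\frac{c-\frac12\pm\zeta_c}{M},
$$

with a fair independent sign. The numbers $\zeta_1,\dots,\zeta_M\in(0,1/2)$ are parameters of the structure. In every state of cell $c$, signals are $t_i=c+u_i$. The $u_i$ are i.i.d. on $\{1,\dots,M\}$, with probabilities $\psi(u)\in[5/(6M),7/(6M)]$.

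These structures are stochastically monotone. The first condition is immediate. For the second, let $\mu_j$ be the mean of $\psi$ conditioned on $\{1,\dots,j\}$. Then

$$
\mu_j-\mu_{j-1}=\frac{\psi(j)}{\psi(1)+\dots+\psi(j)}\,(j-\mu_{j-1})\le\frac7{5j}\cdot\frac75\cdot\frac j2<1 .
$$

So $E[c\mid t]=t-\mu_{t-1}$ is strictly increasing for $2\le t\le M+1$. Reflection gives the same conclusion for $M+1\le t\le2M$.

Draw the $\zeta_j$ independently and uniformly. It suffices to bound the error averaged over this draw. The joint law of signals, predictions and population shares does not depend on $\zeta$.

Each question about $\theta$ *touches* one cell, namely the cell containing the quantile or the threshold. That cell is determined by the question and $t_i$. The answer depends on $\zeta$ only through that cell's coordinate.

Given $\zeta$ and the seed, the cells touched by expert $i$ form a set $A_i(t_i)$ of size at most $Q$. Hence

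$$
\Pr\big(c\in A_i(t_i)\big)\le2M\cdot Q\cdot\frac1M\cdot\frac7{6M}\le\frac{3Q}M .
$$

Let $U$ be the event that nobody touches the true cell. Then $\Pr(U)\ge1-3NQ/M$.

Condition on $c$, the signals, the seed and the coordinates touched in succession. Untouched coordinates remain uniform, while $\hat\Pi$ is determined and has countably many atoms. So on $U$, almost surely, $\hat\Pi$ gives no mass to either state in cell $c$.

Let $\Pi_c$ be the posterior mass of that cell. Each of its two states is an atom of $\Pi$ with mass $\Pi_c/2$. Missing an atom forces a Kolmogorov distance of at least half its mass. Therefore

$$
E\,d(\hat\Pi,\Pi)\ge\tfrac14E[\Pi_c\mathbb 1_U]. \tag{14}
$$

**Theorem 3.** Let $\psi$ be uniform and $M=6NQ$. Condition (1) holds because, for $t\le t'$ and $c\le c'$, both $t-c$ and $t'-c'$ lie between $t-c'$ and $t'-c$.

We have $\Pr(U)\ge1/2$ and $\Pi_c=1/T$, where $T$ counts the cells consistent with all signals. A cell at distance $j$ from $c$ is consistent with probability $(1-j/M)^N$. Thus $ET\le1+2M/(N+1)\le13Q$. By the Cauchy–Schwarz inequality,

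$$
E[\mathbb 1_U/T]\ge\frac{\Pr(U)^2}{ET}\ge\frac1{52Q}.
$$

Now apply (14).

**Theorem 4.** For large $N$, choose an odd prime $M$ between $e^{N/168}/8$ and $e^{N/168}/4$. Let $\chi$ be the Legendre symbol modulo $M$, and put $\psi(u)=(1+\chi(u)/6)/M$.

We use the standard identities $\sum_u\chi(u)=0$ and $\sum_u\chi(u)\chi(u-j)=-1$ for $j\not\equiv0$. With arguments taken modulo $M$, they give $\sum_u(\psi(u)-\psi(u-j))^2=1/(18M)$. Since $\psi\le7/(6M)$,

$$
\sum_u\sqrt{\psi(u)\psi(u-j)}=1-\frac12\sum_u\Big(\sqrt{\psi(u)}-\sqrt{\psi(u-j)}\Big)^2\le1-\frac1{168}.
$$

Dropping the terms that wrap around only lowers the left side. Let $\mathrm{LR}_{c'}$ be the likelihood ratio of cell $c'$ against $c$ for all $N$ signals. It follows that $E[\sqrt{\mathrm{LR}_{c'}}\mid c]\le e^{-N/168}$ for $c'\ne c$. Also

$$
1-\Pi_c\le\min\Big(1,\sum_{c'\ne c}\mathrm{LR}_{c'}\Big)\le\sum_{c'\ne c}\sqrt{\mathrm{LR}_{c'}}.
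$$

Hence $E\Pi_c\ge3/4$. If $Q\le e^{N/200}$ and $N$ is large, then $\Pr(U)\ge3/4$. So $E[\Pi_c\mathbb 1_U]\ge1/2$, and (14) gives the claim. ∎

## B Crowds with several types of expert

Suppose the crowd consists of $G$ known groups, each with at least two members. All signals are independent given $\theta$, and each group has its own signal distribution satisfying (1). Groups may, for example, see different numbers of coin flips. Non-experts form a group with a single signal.

Run the first three steps of Definition 2 within each group, with overshoot rates referring to that group's population. Multiply the resulting functions $\underline L$. Then carry out the fourth step with this product and the active queries of all groups.

In Lemma 3, draw $\theta'$ given the anchors of all groups. The relative entropies add to at most $27G/D$. In Lemma 4, the sum (4) becomes $O(G/D)$, and so do the errors in (9) and (11). For $D\ge D_0G$, Step 4 applies with $I$ the smallest interval over the anchors of all groups. Step 5 needs no further change.

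The expected error is therefore $O(\sqrt{G/D})$. Theorem 1 holds with $q=O(G^{32}\varepsilon^{-64})$, whatever the group sizes.
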